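\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Hd}{\mathcal H^{r,n}_{(d)}}
\newcommand{\nS}[1]{\|#1\|_{\mathbb S}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\tr}{tr}

\title{A condition number theorem for the average conditioning of underdetermined polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the condition number of a given system of $r$ complex forms in $n+1$ variables, averaged over its zero set. We bound its $\alpha$-th moment by an inverse power of the distance to the systems of strength at most $d^2(r+3d\alpha)$, where $d$ is the largest degree. The constant does not depend on $n$, the exponent is optimal when $r\geq2$, and the system may be singular. Conversely, being close to low strength forces large high moments. For equations of one fixed degree and $r=o(n)$, we show that the Gaussian mean of the second moment, computed by Carrasco, is asymptotically its least possible value. For fixed $r$ and fixed degrees, a sequence of orthonormal systems attains the Gaussian value as $n\to\infty$ exactly when the correlation of its equations with products of forms tends to zero.
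\end{abstract}

\section{Introduction}

A guiding principle of numerical analysis is that a problem is badly conditioned only when it is close to an ill-posed one. A precise statement of this kind is called a condition number theorem. The model is the theorem of Eckart and Young \cite{EY} for matrices (see Demmel \cite{Demmel}).

For polynomial systems such a theorem was proved by Shub and Smale \cite{SS1}, and D\'egot \cite{Degot} extended it to the underdetermined case. It concerns one zero at a time. Applied to all the zeros, it describes the worst of them in terms of the distance to the discriminant variety.

An underdetermined system has a continuum of zeros, and the worst one says little about the behavior of Newton's method \cite{SS4} near the others. Beltr\'an and Pardo \cite{BP} therefore averaged the condition number over the zero set. Averages of the same type govern the cost of rigid continuation (see B\"urgisser-Cucker-Lairez \cite{BCL}). For Gaussian systems, Carrasco \cite{Car} found the exact expected value of the second moment and asked about the reasons behind his formula.

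In this article we ask what the average conditioning measures for an individual system. The discriminant is not the relevant set: some singular systems have asymptotically optimal average conditioning. We show that its role is played by the systems of low strength, and that Carrasco's value is, to first order, an extremal one.

The statements require some notation.

\subsection{Preliminaries}

Let $\mathcal H^n_e$ be the space of complex forms of degree $e$ in $n+1$ variables. Every $f\in\mathcal H^n_e$ can be written as $f(x)=T(x,\dots,x)$ for a unique symmetric tensor $T$. The Bombieri-Weyl product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ are the Euclidean ones of these tensors. We also use the root mean square of $f$ on the unit sphere, which is
$$
\nS f=\binom{n+e}{e}^{-1/2}\|f\|.
$$
Both norms extend to vectors of forms by adding squares.

For $1\leq r\leq n$ and a list $(d)=(d_1,\dots,d_r)$ of positive degrees, let $\Hd=\prod_i\mathcal H^n_{d_i}$, and let $N$ be its dimension. Throughout,
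$$
d\coloneqq\max_i d_i,\qquad s\coloneqq\text{the number of distinct degrees in }(d).
$$
A system $h\in\Hd$ is \emph{orthonormal} if $\nS{h_i}=1$ for all $i$ and its equations of equal degree are orthogonal. This is the scale of the standard Gaussian distribution, for which $\E\nS{h_i}^2=1$.

The \emph{strength} $\str f$ of a form is the least $K$ such that $f=\sum_{a=1}^Kp_aq_a$ with forms $p_a,q_a$ of positive degree (see Schmidt \cite{Schmidt}, Ananyan-Hochster \cite{AH}). A nonzero linear form has infinite strength. Let $\Sigma_K\subseteq\Hd$ be the set of systems in which some nontrivial linear combination of the equations of one degree has strength at most $K$. We write $\delta_K(h)$ for the distance from $h$ to $\Sigma_K$ in the norm $\nS\cdot$. Then
\begin{equation}\label{eq:delta}
\delta_K(h)=\inf\Big\{\Big\|\sum_{d_i=e}\lambda_ih_i-g\Big\|_{\mathbb S}\ :\ e\in(d),\ \|\lambda\|=1,\ g\in\mathcal H^n_e,\ \str g\leq K\Big\}.
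\end{equation}
One inequality is Cauchy-Schwarz. For the other, subtract $\overline\lambda_i(\sum_j\lambda_jh_j-g)$ from each $h_i$ of degree $e$.

Finally, the correlation of a nonzero form $f$ with products is
$$
\eta(f)\coloneqq\max_{p,q}\frac{|\langle f,pq\rangle|}{\|f\|\,\|p\|\,\|q\|}\in[0,1],
$$
where $p,q$ are nonzero forms whose degrees are positive and add up to $\deg f$. For linear $f$ we set $\eta(f)=0$.

\subsection{Condition Number}

Points of $\PP^n=\PP(\C^{n+1})$ are always represented by unit vectors. The Frobenius condition number of $h$ at a zero $x$ is
$$
\mu_F(h,x)\coloneqq\|h\|\,\|Dh(x)^\dagger\Delta(d_i^{1/2})\|_F,
$$
where $\dagger$ is the Moore-Penrose inverse and $\Delta(a_i)$ is the diagonal matrix with entries $a_i$. Both $\mu_F(h,x)$ and $\|Dh(x)^\dagger\|_F$ are taken to be $\infty$ if $Dh(x)$ has rank less than $r$.

For a projective variety $V$ of pure dimension, let $\nu_V$ be its Fubini-Study volume, normalized to be a probability, and let $\Av_V$ be the corresponding average. We call $h$ \emph{generically regular} if $Dh$ has rank $r$ at a generic point of every irreducible component of its zero set $V_h\subseteq\PP^n$. In that case $V_h$ has pure dimension $n-r$, although it may be singular, and we define
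$$
\hat\mu_\alpha(h)\coloneqq\frac1{\|h\|}\big(\Av_{V_h}\mu_F(h,x)^\alpha\big)^{1/\alpha},\qquad
\mu^{r,2}_{F,Av}(h)\coloneqq\|h\|^2\hat\mu_2(h)^2.
$$
Carrasco \cite{Car} proved that, for the standard Gaussian distribution on $\Hd$,
\begin{equation}\label{eq:car}
\E\big(\hat\mu_2(h)^2\big)=\frac r{n-r+1},\qquad \E\big(\mu^{r,2}_{F,Av}(h)\big)=\frac{(N-1)r}{n-r+1}.
\end{equation}

\subsection{Main Result}

Our main result is a deterministic counterpart of \eqref{eq:car}.

\begin{teo}[Main Theorem]\label{main}
Let $\alpha\geq1$ and $K\geq d^2(r+3d\alpha)$. Every $h\in\Hd$ with $\delta_K(h)>0$ is generically regular and satisfies
$$
\hat\mu_\alpha(h)\leq\frac{C}{\sqrt n\,\nS h}\left(\frac{\nS h}{\delta_K(h)}\right)^{s},
$$
where $C=(r+\alpha)^{c(d)}$ and $c(d)$ depends only on $d$. In particular, for equal degrees, $\hat\mu_\alpha(h)\leq C/(\sqrt n\,\delta_K(h))$.
\end{teo}

For $r\geq2$ the exponent $s$ cannot be lowered, and in general $K$ must grow linearly with $r$ (see Remark \ref{sharp}). A form of degree at least $2$ has strength at most $n+1$. Hence, for $d\geq2$, the hypothesis forces $n\geq K$, and the theorem concerns only underdetermined systems. We do not obtain the optimal dependence of $C$ on $r$.

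In the opposite direction, low strength is an obstruction to good conditioning.

\begin{teo}\label{converse}
Let $K\geq1$ be an integer, $n\geq r+2K$ and $\alpha>4K$. There is $c>0$, depending only on $r$, $d$ and $K$, such that every generically regular $h\in\Hd$ satisfies
$$
\hat\mu_\alpha(h)\geq\frac{c}{\sqrt n\,\nS h}\left(\frac{\nS h}{\delta_K(h)}\right)^{1-4K/\alpha}.
$$
\end{teo}

The two theorems together give the following.

\begin{cor}
Fix $r$ and $(d)$, and consider a sequence of generically regular systems with $n\to\infty$ and $\nS h=1$. Then $\limsup\sqrt n\,\hat\mu_\alpha(h)<\infty$ for every $\alpha\geq1$ if and only if $\liminf\delta_K(h)>0$ for every $K$.
\end{cor}

Newton's method converges quadratically from every point whose distance to a regular zero $x$ is at most a universal constant divided by
$$
\gamma(h,x)=\max_{e\geq2}\|Dh(x)^\dagger D^eh(x)/e!\|_{op}^{1/(e-1)}
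$$
(see \cite{SS4}). Thus, for fixed $r$ and $(d)$ and away from $\Sigma_K$, the next bound gives a radius of convergence of order at least $n^{-1/2}$ at most zeros.

\begin{cor}\label{gamma}
If $\alpha\geq1$, $K\geq d^2(r+6d\alpha)$ and $\delta_K(h)>0$, then
$$
\big(\Av_{V_h}\gamma(h,x)^\alpha\big)^{1/\alpha}\leq(r+\alpha)^{c'(d)}\sqrt n\left(\frac{\nS h}{\delta_K(h)}\right)^s,
$$
where $c'(d)$ depends only on $d$.
\end{cor}

We now turn to the best conditioned systems.

\begin{teo}\label{floor}
Let $\theta=\big(1-\frac{r+1}{n+2}\big)^d$. Every generically regular $h\in\Hd$ satisfies
$$
\hat\mu_2(h)^2\geq\frac{\theta}{n-r+1}\sum_{i=1}^r\frac{1+4^{-d}\eta(h_i)^4}{\nS{h_i}^2}.
$$
If all the degrees are equal, then $\mu^{r,2}_{F,Av}(h)\geq\theta\,\dfrac{Nr}{n-r+1}$.
\end{teo}

Compare this with \eqref{eq:car}. For equal degrees and $rd=o(n)$, the infimum of $\mu^{r,2}_{F,Av}$ is asymptotic to its Gaussian mean. When $r$ and the degrees are fixed, we can also say which systems reach the Gaussian value.

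\begin{teo}\label{equality}
Fix $r$ and $(d)$, and consider a sequence of orthonormal systems $h\in\Hd$ with $n\to\infty$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\eta(h_i)\to0$ for every $i$;
\item[(ii)] $h$ is generically regular for large $n$, and $\hat\mu_2(h)^2\sim\dfrac r{n-r+1}$.
\end{enumerate}
In this case $\sqrt n\,\hat\mu_\alpha(h)\to\sqrt r$ for every $\alpha\geq1$.
\end{teo}

\begin{rmk}\label{example}
Let $I_1,\dots,I_r$ be disjoint sets of indices, and let $h_i$ be the normalized multiple of $\sum_{j\in I_i}x_j^{d_i}$. Then $\eta(h_i)\leq|I_i|^{-1/2}$, so Theorem \ref{equality} applies when all $|I_i|\to\infty$. For equal degrees these explicit systems are asymptotically optimal. For $r,d\geq2$ they lie on the discriminant variety.
\end{rmk}

\begin{rmk}
Random systems are not optimal for every $r$. Take $r=n$ and $h(x)=U(x_0^d,\dots,x_n^d)^T$, where $U$ has orthonormal rows and its kernel is spanned by $(1,\dots,1)$. At each zero, all singular values of $Dh$ equal $d(n+1)^{-(d-1)/2}$. Hence $\mu^{n,2}_{F,Av}(h)=n^2(n+1)^{d-1}/d$, which for fixed $d$ is below the Gaussian mean by a factor of order $n$.
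\end{rmk}

\begin{rmk}
The algebraic statement underlying Theorem \ref{main} is known: a form whose gradient vanishes on a variety of small codimension has small strength (see \cite{Schmidt,AH}, Kazhdan-Lampert-Polishchuk \cite{KLP} and, for other fields, \cite{BL,CY}).

The closest metric results that we know concern the real Gaussian measure of the ambient space. Kane \cite[Proposition 11]{Kane} showed that if the gradient of a normalized polynomial is below $\varepsilon$ with probability greater than $\varepsilon^{M}$, then its leading part is within $O(\varepsilon^{1-c})$ of a sum of boundedly many products. His bounds are iterated exponentials in $M$, $1/c$ and $d$. Herry, Malicet and Poly \cite{HMP} bounded negative moments of the gradient along asymptotically normal sequences. Theorem \ref{main} concerns the zero set, which has ambient measure zero. It has no loss in the exponent, and $K$ is linear in $r$ and $\alpha$.

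We borrow several ideas. Proposition \ref{bezout} is a version, on projective varieties, of Kane's strong anticoncentration \cite[Proposition 6]{Kane}. Obtaining a decomposition by repeated differentiation at one well chosen point follows \cite{KLP}, Cohen-Moshkovitz \cite{CM} and Moshkovitz-Zhu \cite{MZ}. Lemma \ref{schur} is a standard estimate of randomized linear algebra \cite{HMT,Nak}. Lemma \ref{gram} is the contraction computation behind the fourth moment theorem \cite{NP,NO}.
\end{rmk}

\section{Proof of Main Theorem}

At a badly conditioned zero, some combination of the equations has a small gradient. We differentiate this gradient $d-1$ times and remove a part of low rank after each step. B\'ezout's theorem keeps the result small at almost all points. The result is a combination of the equations up to a form of low strength, so $h$ must be close to $\Sigma_K$. The next subsections provide the pieces of this argument.

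\subsection{Geometric framework}

Let $V\subseteq\PP^n$ have pure dimension $m$, and let $\widehat V\subseteq\C^{n+1}$ be its cone. At a smooth point $x$, let $P_x$ be the orthogonal projection onto $T_x\widehat V$, and let $Q_x=I-P_x$. We identify $T_xV$ with $T_x\widehat V\cap x^\perp$. Let $\omega=\frac i2\partial\overline\partial\log\|x\|^2$ be the Fubini-Study form, so that $\int_V\omega^m=\pi^m\deg V$.

We use three classical facts (see Chirka \cite{Chirka}, Howard \cite{Howard}).
\begin{itemize}
\item Stokes' formula holds on analytic sets, whether or not they are singular.
\item By Lelong's inequality, a ball of radius $t\leq1$ centered on $V$ meets $V$ in volume at least $c_mt^{2m}$, with $c_m>0$ depending only on $m$.
\item By Crofton's formula, $\nu_V$ is the law of a uniformly chosen point of $V\cap L$, where $L$ is a uniformly random projective subspace of codimension $m$.
\end{itemize}

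Tensors carry their Euclidean norm. Symmetrization is an orthogonal projection, so for any tensor $T$ the form $T(v,\dots,v)$ has norm at most $\|T\|$. In particular $\|pq\|\leq\|p\|\,\|q\|$.

For a matrix $M$ with singular values $\sigma_1\geq\sigma_2\geq\cdots$, put
$$
\tau_k(M)\coloneqq\Big(\sum_{i>k}\sigma_i^2\Big)^{1/2}.
$$
This is the Frobenius distance from $M$ to the matrices of rank at most $k$.

\subsection{Forms restricted to a variety}

Let $G$ be a vector of forms of degree $j$. For $j\geq1$ write $G'=DG/j$. This is a vector of forms of degree $j-1$ with the same tensor as $G$, so $G\mapsto G'$ preserves the Bombieri-Weyl product. With $V$ as above, define
$$
w_j\coloneqq\binom{m+j}j,\qquad \mathcal E(G)\coloneqq\|G\|^2-w_j\Av_V\|G(x)\|^2 .
$$

\begin{prop}\label{restrict}
For $j\geq1$,
\begin{equation}\label{eq:deficit}
\mathcal E(G)=\mathcal E(G')+w_{j-1}\Av_V\|G'(x)Q_x\|_F^2 .
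\end{equation}
Consequently $\mathcal E(G)\geq0$, and for every integer $k\geq1$,
\begin{equation}\label{eq:moments}
\big(\Av_V\|G(x)\|^{2k}\big)^{1/2k}\leq\Big(\frac{jk}{m+1}\Big)^{j/2}\|G\|.
\end{equation}
\end{prop}

\begin{proof}
For a smooth function $\phi$ on $\C^{n+1}$, let $L\phi(x)$ be the trace on $T_x\widehat V$ of its complex Hessian. Up to a constant, $L\phi$ is the density of $i\partial\overline\partial\phi\wedge(i\partial\overline\partial\|x\|^2)^m$ on $\widehat V$. By Stokes' formula, $\int_{\widehat V}\psi L\phi=\int_{\widehat V}\phi L\psi$ for compactly supported $\psi$. Since $\widehat V$ has polynomial volume growth, a cutoff extends this to $\phi=\|G(x)\|^2$ and $\psi=\exp(-\|x\|^2)$.

As $x\in T_x\widehat V$, we have
$$
L\phi=\|DG(x)P_x\|_F^2,\qquad L\psi=(\|x\|^2-m-1)\psi .
$$
Polar coordinates on the cone give
$$
(m+j-1)!\,\Av_V\|DG(x)P_x\|_F^2=j\,(m+j)!\,\Av_V\|G(x)\|^2 .
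$$
Equivalently, $w_{j-1}\Av_V\|G'(x)P_x\|_F^2=w_j\Av_V\|G(x)\|^2$, which is \eqref{eq:deficit}. Since $\mathcal E$ vanishes on constants, induction gives $\mathcal E\geq0$.

For \eqref{eq:moments}, apply $\mathcal E\geq0$ to $G^{\otimes k}$. Its norm is at most $\|G\|^k$, and $w_{jk}\geq((m+1)/(jk))^{jk}$.
\end{proof}

\subsection{Derivatives of rational maps}

Let $V$ be irreducible. A \emph{rational map of degree at most $D$ along $V$} is a quotient $u=G/q$ on $\C^{n+1}$, where $G$ is a vector of forms of one degree, $q$ is a form that does not vanish identically on $V$, and both degrees are at most $D$. The next estimate does not involve the degree of $V$ or the number of components of $u$.

\begin{prop}\label{bezout}
Let $V$ be irreducible of dimension $m\geq n-r$, and let $u$ be a rational map of degree at most $D$ along $V$. For every integer $k\geq1$ and every $t>0$,
$$
\nu_V\big\{x:\ \tau_{r+k}(Du(x))>t\sqrt{nD}\,\|u(x)\|\big\}\leq t^{-2k}.
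$$
\end{prop}

\begin{proof}
If $u$ vanishes on $V$, then $Du(x)P_x=0$ almost everywhere. So $Du(x)$ has rank at most $r$, and the set has measure zero.

Otherwise, let $\varphi=[G]$ be the induced map from $V\setminus\{G=0\}$ to a projective space. Let $\Pi_x$ be the orthogonal projection onto $u(x)^\perp$, and put
$$
B_x=\Pi_xDu(x)P_x/\|u(x)\|.
$$
By Euler's identity $B_xx=0$, and the restriction of $B_x$ to $T_xV$ represents $D\varphi(x)$ in the Fubini-Study metrics. The matrix $Du(x)-\|u(x)\|B_x$ has rank at most $r+1$. Hence
$$
\tau_{r+k}(Du(x))\leq\|u(x)\|\,\tau_{k-1}(B_x).
$$
If $k>m$ the right side vanishes, so assume $k\leq m$.

Let $e_k(x)$ be the $k$-th elementary symmetric function of the squared singular values of $B_x$. Summing over ordered tuples of distinct indices, one index at a time, shows that $k!\,e_k(x)\geq\tau_{k-1}(B_x)^{2k}$. On $V$ we have
$$
\varphi^*\omega^k\wedge\omega^{m-k}=\binom mk^{-1}e_k\,\omega^m .
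$$
By Crofton's formula, the integral of the left side is $\pi^m$ times the mean number of transversal common zeros, in $V\setminus\{G=0\}$, of $k$ random linear combinations of the components of $G$ and $m-k$ random linear forms. By B\'ezout's inequality there are at most $D^k\deg V$ such zeros. Therefore
$$
\Av_V\tau_{k-1}(B_x)^{2k}\leq k!\binom mkD^k\leq(nD)^k,
$$
and Markov's inequality finishes the proof.
\end{proof}

\subsection{Corrected derivatives and strength}

If the values of a map $u$ are $j$-linear forms on $\C^{n+1}$, we regard those of $Du$ as $(j+1)$-linear forms.

\begin{prop}\label{strength}
Let $h\in\Hd$, and let $\lambda=(\lambda_1,\dots,\lambda_r)$ be a row of functions holomorphic near $x\in\C^{n+1}$. Define
$$
u_1=\lambda\,Dh,\qquad u_{j+1}=Du_j\,(I-B_j\Theta_j),
$$
where $B_j$ is a constant matrix with at most $\kappa$ columns and $\Theta_j$ is a matrix holomorphic near $x$. Then the form
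$$
v\mapsto u_j(x)(v,\dots,v)-\lambda(x)D^jh(x)(v,\dots,v)
$$
has strength at most $(j-1)r+\binom j2\kappa$.
\end{prop}

\begin{proof}
Let $\mathcal O$ be the ring of germs at $x$ of holomorphic functions of $y$. On $\mathcal O[v]$ consider the derivation $\partial=\sum_lv_l\,\partial/\partial y_l$, which raises the degree in $v$ by one. Put $U_j=u_j(y)(v,\dots,v)$. Let $\vartheta_{j,a}$ be the entries of $\Theta_j(y)v$, and let $b_{j,a}$ be the columns of $B_j$. Then
$$
U_1=\sum_i\lambda_i\,\partial h_i,\qquad U_{j+1}=\partial U_j-\sum_a\vartheta_{j,a}\,(D_yU_j)\,b_{j,a}.
$$
Let $\mathcal I_j\subseteq\mathcal O[v]$ be the ideal generated by
$$
\partial^l\lambda_i\quad(1\leq l\leq j-1),\qquad \partial^l\vartheta_{p,a}\quad(p\geq1,\ l\geq0,\ p+l\leq j-1).
$$
There are at most $(j-1)r+\binom j2\kappa$ generators. Each is homogeneous in $v$, of degree between $1$ and $j-1$.

The ideal $\mathcal I_{j+1}$ contains $\mathcal I_j$, $\partial\mathcal I_j$ and the $\vartheta_{j,a}$. By induction,
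$$
U_j-\sum_i\lambda_i\,\partial^jh_i\in\mathcal I_j .
$$
Evaluating at $y=x$ and taking the part of degree $j$ in $v$ gives the required decomposition.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We prove a more general statement, in which the variety need not be related to the system.

\begin{teo}\label{general}
Let $d\geq2$, let $k\geq1$ be an integer, and let $K\geq d^2(r+k)$. Let $h\in\Hd$ satisfy $\delta_K(h)>0$, and let $V\subseteq\PP^n$ be any irreducible variety of dimension $m\geq n-r$. Then, for all $t\geq1$,
$$
\nu_V\left\{x:\ \sqrt n\,\|Dh(x)^\dagger\|_F>(r+k)^{c(d)}\,t^{2d}\,\frac{\nS h^{s-1}}{\delta_K(h)^s}\right\}\leq2^{d+1}d\,t^{-2k},
$$
where $c(d)$ depends only on $d$.
\end{teo}

\begin{proof}
We may assume that $Dh$ has rank $r$ at a generic point of $V$. Indeed, the systems with this property are dense. The functions $\delta_K(h)$ and $\|Dh(x)^\dagger\|_F\in(0,\infty]$ are continuous in $h$, so the general case follows from Fatou's lemma.

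Scale $h$ so that $\nS h=1$. Write $\delta=\delta_K(h)\leq1$ and $\kappa=r+k$. Below, $C_1,C_2,\dots$ are numbers, at least $1$, bounded by powers of $\kappa$ whose exponents depend only on $d$.

Since $\delta>0$, we have $n\geq K\geq4r$, and so $n+1\leq2(m+1)$. The $e$-th derivative of the block of equations of degree $e'\geq e$ has degree $e'-e$ and Bombieri-Weyl norm at most $d!\,(n+1)^{e'/2}$. Applying \eqref{eq:moments} to each block gives
\begin{equation}\label{eq:higher}
\big(\Av_V\|D^eh(x)\|^{2k}\big)^{1/2k}\leq C_1n^{e/2},\qquad 1\leq e\leq d.
\end{equation}

\emph{Step 1: a random sequence of rational maps.} Let $B_0$ be an $(n+1)\times(r-1)$ standard complex Gaussian matrix. Define the polynomial row $\lambda(y)$ by
$$
\lambda(y)w=\det\big(Dh(y)B_0\,|\,w\big),\qquad w\in\C^r .
$$
Then $u_1=\lambda\,Dh$ is a vector of forms of degree $\sum_i(d_i-1)\leq rd$.

Suppose that $u_j$ has been defined, with $j<d$. Let $\kappa_j$ be the minimum of $\kappa$ and the generic rank of $Du_j$ on $V$. Draw new independent Gaussian matrices $A_j$, with $\kappa_j$ rows, and $B_j$, with $\kappa_j$ columns. Almost surely $\det(A_jDu_jB_j)$ does not vanish identically on $V$. Set
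$$
\Theta_j=(A_jDu_jB_j)^{-1}A_jDu_j,\qquad u_{j+1}=Du_j\,(I-B_j\Theta_j).
$$
If $\kappa_j=0$, this means $u_{j+1}=Du_j$.

If $u_j=G/q$ has degree at most $D$ along $V$, then $Du_j=R/q^2$ with $\deg R\leq2D$, and
$$
u_{j+1}=\frac{\det(A_jRB_j)R-RB_j\operatorname{adj}(A_jRB_j)A_jR}{q^2\det(A_jRB_j)}
$$
has degree at most $2(\kappa+1)D$ along $V$. So all of $u_1,\dots,u_d$ have degree at most $D_*=rd(2\kappa+2)^d$. The choice of $\kappa_j$ also ensures that $\tau_{\kappa_j}(Du_j)=\tau_\kappa(Du_j)$ almost everywhere on $V$.

\emph{Step 2: two events.} Draw $x$ from $\nu_V$, independently of the matrices. Almost surely $\lambda(x)\neq0$, all the maps above are holomorphic near $x$, and each $Du_j(x)$ has its generic rank. Let $\mathcal A$ be the event
$$
\|u_1(x)\|\,\|Dh(x)^\dagger\|_F\leq2r\|\lambda(x)\|,\qquad
\|u_{j+1}(x)\|\leq81\kappa^2\tau_\kappa(Du_j(x))\quad(j<d).
$$
Apply Lemma \ref{cofactor} once and then Lemma \ref{schur} at each step. This gives $\Pr(\mathcal A\,|\,x)\geq2^{-d}$ for almost every $x$.

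Let $\mathcal B$ be the event
$$
\tau_\kappa(Du_j(x))\leq t\sqrt{nD_*}\,\|u_j(x)\|\quad(j<d),\qquad
\|D^eh(x)\|\leq C_1t\,n^{e/2}\quad(e\leq d).
$$
Conditioning on the matrices, Proposition \ref{bezout} and \eqref{eq:higher} show that $\mathcal B$ fails with probability at most $2d\,t^{-2k}$.

\emph{Step 3: the estimate on $\mathcal A\cap\mathcal B$.} Write $\lambda=\lambda(x)$ and $X=\sqrt n\,\|Dh(x)^\dagger\|_F$. Chaining the inequalities of Step 2 gives
$$
\|u_e(x)\|\leq C_2t^d\,n^{e/2}\|\lambda\|/X,\qquad 1\leq e\leq d.
$$
Let $e$ be one of the degrees in $(d)$. Denote by $\lambda_{=e}$, $\lambda_{>e}$ and $\lambda_{\geq e}$ the parts of $\lambda$ indexed by the equations of the indicated degrees. Since $(e-1)r+\binom e2\kappa\leq K$, Proposition \ref{strength} shows that
$$
e!\sum_{d_i=e}\lambda_ih_i(v)+\sum_{d_i>e}\lambda_iD^eh_i(x)(v,\dots,v)-u_e(x)(v,\dots,v)
$$
has strength at most $K$. By \eqref{eq:delta},
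$$
e!\binom{n+e}e^{1/2}\delta\,\|\lambda_{=e}\|\leq\|u_e(x)\|+\|\lambda_{>e}\|\,\|D^eh(x)\| .
$$
We have $e!\binom{n+e}e^{1/2}\geq n^{e/2}$. As $\delta\leq1\leq C_1t$, it follows that
$$
\|\lambda_{\geq e}\|\leq\frac{C_2t^d}{\delta X}\|\lambda\|+\frac{2C_1t}\delta\|\lambda_{>e}\| .
$$
For $e=d$ the last term is absent. Descending through the $s$ distinct degrees, we obtain
$$
\|\lambda\|\leq s\Big(\frac{2C_1t}{\delta}\Big)^{s-1}\frac{C_2t^d}{\delta X}\|\lambda\|.
$$
Thus $X\leq C_3t^{2d}\delta^{-s}$ on $\mathcal A\cap\mathcal B$.

The event $\mathcal F=\{X>C_3t^{2d}\delta^{-s}\}$ depends only on $x$. Therefore
$$
2^{-d}\nu_V(\mathcal F)\leq\Pr(\mathcal F\cap\mathcal A)\leq1-\Pr(\mathcal B)\leq2d\,t^{-2k},
$$
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $d=1$, then $h$ is a matrix with least singular value $\sqrt{n+1}\,\delta_K(h)$, and the bound holds with $C=\sqrt r$.

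Let $d\geq2$ and $k=\lceil2d\alpha\rceil\leq3d\alpha$. Every irreducible component of $V_h$ has dimension at least $n-r$, so Theorem \ref{general} applies to it. Letting $t\to\infty$ shows that $h$ is generically regular. The measure $\nu_{V_h}$ is a convex combination of the measures of the components, so it satisfies the same estimate. Hence
$$
Y=\frac{\sqrt n\,\delta_K(h)^s\,\|Dh(x)^\dagger\|_F}{(r+k)^{c(d)}\nS h^{s-1}}
$$
satisfies $\nu_{V_h}\{Y>T\}\leq2^{d+1}d\,T^{-2\alpha}$ for $T\geq1$. Thus $\Av_{V_h}Y^\alpha\leq1+2^{d+1}d$. Since $\mu_F(h,x)\leq\sqrt d\,\|h\|\,\|Dh(x)^\dagger\|_F$, the theorem follows after enlarging $c(d)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{gamma}]
Assume $d\geq2$ and $\nS h=1$. Since $a^{1/(e-1)}\leq1+a$ for $a\geq0$,
$$
\frac{\gamma(h,x)}{\sqrt n}\leq1+\sqrt n\,\|Dh(x)^\dagger\|_F\sum_{e=2}^dn^{-e/2}\|D^eh(x)\| .
$$
Now use Cauchy-Schwarz, Theorem \ref{main} with exponent $2\alpha$, and \eqref{eq:higher} with $k=\lceil\alpha\rceil$.
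\end{proof}

\begin{rmk}\label{sharp}
The gradient of $\sum_{a\leq K}p_aq_a$ vanishes wherever all the $p_a,q_a$ do. By semicontinuity of dimension, if $f$ is a limit of forms of strength at most $K$, then $\{Df=0\}$ has codimension at most $2K$. We draw two consequences.

\emph{The exponent $s$ is optimal for every list $(d)$ with $r\geq2$.} Fix $K$ as in Theorem \ref{main}. Let $g$ be a system as in Remark \ref{example} with all $|I_i|>2K+2$, so that $\delta_{K+1}(g)>0$. Order the equations so that $d_1<\dots<d_s$, and take a linear form $\ell$ that does not vanish identically on $V_g$. For $0<t\leq1$ put
$$
h_1=tg_1,\qquad h_i=tg_i+\ell^{d_i-d_{i-1}}g_{i-1}\quad(2\leq i\leq s),\qquad h_i=g_i\quad(i>s).
$$
Then $V_h=V_g$ and $\delta_K(h)\geq t\,\delta_{K+1}(g)$, and $\nS h$ has a positive limit as $t\to0$. On $V_g$ we have $Dh=T\,Dg$ with $T$ bidiagonal, and $|(T^{-1})_{s1}|=|\ell|^{d_s-d_1}t^{-s}$. Since $Dh^\dagger=Dg^\dagger T^{-1}$, the quantity $\hat\mu_\alpha(h)$ grows at least like $t^{-s}$.

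\emph{In general one needs $K\geq r-1$.} Let $h_1,\dots,h_{r-1}$ be quadrics of rank greater than $2r$ in disjoint sets of variables. Let $h_r=\sum_{i<r}z_ih_i$, with new variables $z_i$. The set $\{Dh_r=0\}$ has codimension $2r-2$, so $\delta_{r-2}(h)>0$. However, $Dh$ has rank less than $r$ on all of $V_h$.
\end{rmk}

\section{Proof of the lower bounds and the case of equality}

\subsection{Proof of Theorem \ref{converse}}

For $l\leq n$, let $\Gamma:\C^{l+1}\to\C^{n+1}$ be a uniformly random linear isometry. We use two of its properties.

First, let $\Psi$ be a vector of polynomials in $x$ and $\overline x$ of degree at most $2d$. Then
\begin{equation}\label{eq:slice}
\E\Big(\sup_{\|z\|=1}\|\Psi(\Gamma z)\|^2+\operatorname{Lip}(\Psi\circ\Gamma)^2\Big)\leq C(l,d)\,\underset{\|x\|=1}{\E}\|\Psi(x)\|^2,
\end{equation}
where the Lipschitz constant is taken on the unit sphere. For each component, this follows from the equivalence of norms on a space of functions of $z$ that depends only on $l$ and $d$, because $\Gamma z$ is uniform on the sphere for each unit $z$. Adding the components gives \eqref{eq:slice}.

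Second, let $h$ be generically regular and $l\geq r$. Almost surely $W=\Gamma^{-1}(V_h)\subseteq\PP^l$ has pure dimension $l-r$ and degree at most $d^r$. If $z$ is drawn from $\nu_W$, then $\Gamma z$ has law $\nu_{V_h}$. This is Crofton's formula, since a random $r$-dimensional subspace of a random $l$-dimensional one is uniformly distributed.

Assume now that $\nS h=1$ and $\delta_K(h)<t\leq2$. By \eqref{eq:delta}, there is a combination $f=\lambda h$ of the equations of one degree $e$, with $\|\lambda\|=1$, such that
$$
f=\sum_{a=1}^Kp_aq_a+R,\qquad\nS R<t,\qquad\nS f\leq1 .
$$
(If $e=1$ the sum is absent.) Every form $g$ of degree $e$ satisfies
\begin{equation}\label{eq:grad}
\nS{Dg}^2=e(n+e)\nS g^2 .
\end{equation}
Take $l=r+2K$. In what follows, $C$ and $c$ denote positive constants that depend only on $r$, $d$ and $K$. By \eqref{eq:slice}, with probability at least $1/2$,
\begin{equation}\label{eq:goodslice}
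\sup_{\|z\|=1}\|DR(\Gamma z)\|\leq C\sqrt n\,t,\qquad\operatorname{Lip}\big((Df)\circ\Gamma\big)\leq C\sqrt n .
\end{equation}
The forms $h_i\circ\Gamma$, $p_a\circ\Gamma$ and $q_a\circ\Gamma$ are at most $l$ in number, so they have a common zero $z_0\in\PP^l$. When \eqref{eq:goodslice} holds,
\begin{equation}\label{eq:z0}
\|\lambda Dh(\Gamma z_0)\|=\|DR(\Gamma z_0)\|\leq C\sqrt n\,t .
\end{equation}
The derivation of \eqref{eq:z0} does not use generic regularity.

It follows that $\|\lambda Dh(\Gamma z)\|\leq2C\sqrt n\,t$ on the ball of radius $t/2$ around $z_0\in W$. By Lelong's inequality, this ball has $\nu_W$-measure at least $ct^{4K}$. Since $\|\lambda Dh\|\,\|Dh^\dagger\|_F\geq1$, averaging over $\Gamma$ gives
$$
\nu_{V_h}\Big\{x:\ \|Dh(x)^\dagger\|_F\geq\frac1{2C\sqrt n\,t}\Big\}\geq\frac c2\,t^{4K}.
$$
After decreasing $c$, we get $\sqrt n\,\hat\mu_\alpha(h)\geq c\,t^{-1+4K/\alpha}$. Let $t$ decrease to $\delta_K(h)$. \qed

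\subsection{Proof of Theorem \ref{floor}}

The inequality $\mathcal E(f')\geq0$ bounds the mean square of a gradient. It improves when $f$ vanishes on the variety and correlates with a product.

\begin{prop}\label{stability}
Let $V$ have pure dimension $m$, and let $f\neq0$ be a form of degree $e\geq1$ that vanishes on $V$. Then
$$
\Av_V\|Df(x)\|^2\leq\frac{e^2\|f\|^2}{w_{e-1}}\big(1-4^{-e}\eta(f)^4\big).
$$
\end{prop}

\begin{proof}
Assume $\|f\|=1$, and put $\eta=\eta(f)$ and $\varepsilon=\mathcal E(f')^{1/2}$. We must show that $\eta^2\leq2^e\varepsilon$, so we may suppose $\eta>0$. Choose forms $p,q$ of norm one, of degrees $a,b\geq1$ with $a+b=e$, such that $\langle f,pq\rangle=\eta$.

Let $f^{(a)}$ be the result of applying $G\mapsto G'$ to $f$ a total of $a$ times. Since $q$ is a maximizer, contracting the tensor of $f$ with the conjugate tensor of $p$ gives the tensor of $\eta q$. Thus $\eta q$ is a component of $f^{(a)}$ in a suitable orthonormal basis. The nonnegative Hermitian form $\mathcal E$ is additive over components, so \eqref{eq:deficit} gives
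\begin{equation}\label{eq:normal}
\eta^2w_{b-1}\Av_V\|q'(x)Q_x\|^2\leq\eta^2\mathcal E(q)\leq\mathcal E(f^{(a)})\leq\varepsilon^2 .
\end{equation}
The same holds with $(p,a)$ and $(q,b)$ exchanged.

Let $g=pq$. Then $\mathcal E(g')\leq\|g\|^2\leq1$, and Cauchy-Schwarz for $\mathcal E$ yields
$$
\eta=\langle f',g'\rangle\leq\varepsilon+w_{e-1}\big|\Av_V\langle f'(x),g'(x)\rangle\big| .
$$
Here $g'=(b\,pq'+a\,qp')/e$. Moreover $f'(x)=f'(x)Q_x$, because $f$ vanishes on $V$. Using $\mathcal E(pf')\geq0$ and \eqref{eq:normal}, we find
\begin{align*}
\big|\Av_V\langle f'(x),p(x)q'(x)\rangle\big|
&\leq\big(\Av_V\|p(x)f'(x)\|^2\big)^{1/2}\big(\Av_V\|q'(x)Q_x\|^2\big)^{1/2}\\
&\leq\frac{\varepsilon}{\eta\sqrt{w_{e-1+a}\,w_{e-1-a}}}.
\end{align*}
The sequence $j!\,w_j=(m+1)\cdots(m+j)$ is log-convex. Hence
$$
\frac{w_{e-1}^2}{w_{e-1+a}\,w_{e-1-a}}\leq\frac{(e-1+a)!\,(e-1-a)!}{(e-1)!^2}\leq\binom{2e-2}{e-1}\leq4^{e-1}.
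$$
The term $qp'$ is treated in the same way. We conclude that $\eta\leq\varepsilon+2^{e-1}\varepsilon/\eta$. Since $\eta\leq1$, this gives $\eta^2\leq2^e\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{floor}]
Let $m=n-r$. Since $Dh\,Dh^\dagger=I$, the $i$-th column of $Dh(x)^\dagger$ has norm at least $1/\|Dh_i(x)\|$. By Jensen's inequality and Proposition \ref{stability},
$$
\hat\mu_2(h)^2\geq\sum_i\frac{d_i}{\Av_{V_h}\|Dh_i(x)\|^2}\geq\sum_i\frac{w_{d_i-1}}{d_i\binom{n+d_i}{d_i}}\cdot\frac{1+4^{-d}\eta(h_i)^4}{\nS{h_i}^2}.
$$
For $e\leq d$,
$$
\frac{w_{e-1}}{e\binom{n+e}e}=\frac1{n+1}\prod_{j=1}^{e-1}\frac{m+j}{n+j+1}\geq\frac1{m+1}\Big(\frac{m+1}{n+2}\Big)^e\geq\frac\theta{m+1}.
$$
This proves the first bound. For equal degrees, $\|h\|^2=(N/r)\sum_i\nS{h_i}^2$, and the second bound follows from Cauchy-Schwarz.
\end{proof}

\subsection{Proof of Theorem \ref{equality}}

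Since $\theta\to1$, Theorem \ref{floor} shows that (ii) implies (i).

Assume (i), and consider the matrix
$$
\mathcal G(x)=\tfrac1n\,\Delta(d_i^{-1/2})Dh(x)Dh(x)^*\Delta(d_i^{-1/2}).
$$
Let $x$ be uniform on the unit sphere. By \eqref{eq:grad}, $\E\,\mathcal G_{ii}\to1$. By Lemma \ref{gram}, $\E|\mathcal G_{ij}|^2$ tends to $1$ if $i=j$ and to $0$ otherwise. So $\E\|\mathcal G-I\|_F^2\to0$. By \eqref{eq:slice}, for every fixed $l$,
\begin{equation}\label{eq:unif}
\sup_{\|z\|=1}\|\mathcal G(\Gamma z)-I\|_F\to0\quad\text{in probability.}
\end{equation}

Fix $K\geq1$ and take $l=r+2K$. With probability tending to one, $\|\lambda Dh(\Gamma z)\|\geq\sqrt n/2$ for all unit vectors $\lambda$ and $z$. Comparing this with \eqref{eq:z0}, applied to $h/\sqrt r$, we get $\liminf\delta_K(h)>0$. This holds for every $K$. By Theorem \ref{main}, $h$ is generically regular for large $n$, and $\limsup\sqrt n\,\hat\mu_{2\alpha}(h)<\infty$ for every $\alpha\geq1$.

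Now take $l=r$. A point with law $\nu_{V_h}$ can be chosen in the image of $\Gamma$, so \eqref{eq:unif} gives
$$
n\,\mu_F(h,x)^2/\|h\|^2=\tr\mathcal G(x)^{-1}\to r\quad\text{in $\nu_{V_h}$-probability.}
$$
The bound on $\hat\mu_{2\alpha}$ provides uniform integrability. Hence $\sqrt n\,\hat\mu_\alpha(h)\to\sqrt r$, and the case $\alpha=2$ is (ii). \qed

\section{Some useful computations}

We collect here three estimates used above. Gaussian matrices have independent standard complex entries.

\begin{lemma}\label{cofactor}
Let $J\in\C^{r\times(n+1)}$ have rank $r$, and let $B\in\C^{(n+1)\times(r-1)}$ be Gaussian. Define the row $\lambda$ by $\lambda w=\det(JB\,|\,w)$. Then $\lambda\neq0$ almost surely, and with probability at least $1/2$,
$$
\|\lambda J\|\,\|J^\dagger\|_F\leq2r\|\lambda\| .
$$
\end{lemma}

\begin{proof}
Almost surely $JB$ has rank $r-1$, so $\lambda\neq0$. The unit row $\xi=\lambda J/\|\lambda J\|$ spans the line of the row space of $J$ annihilated by $B$. By unitary invariance, this line is uniformly distributed.

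Let $y$ be a top left singular vector of $J^\dagger$. Since $\lambda=\lambda JJ^\dagger$,
$$
\frac{\|\lambda\|}{\|\lambda J\|}=\|\xi J^\dagger\|\geq|\xi y|\,\frac{\|J^\dagger\|_F}{\sqrt r}.
$$
Finally, $|\xi y|^2\geq1/(2r)$ with probability $(1-\frac1{2r})^{r-1}\geq\frac12$.
\end{proof}

\begin{lemma}\label{schur}
Let $M$ be a matrix of rank at least $\kappa\geq1$. Let $A$ and $B$ be independent Gaussian matrices with $\kappa$ rows and $\kappa$ columns respectively. Then $AMB$ is almost surely invertible, and with probability at least $1/2$,
$$
\|M-MB(AMB)^{-1}AM\|_F\leq81\kappa^2\,\tau_\kappa(M).
$$
\end{lemma}

\begin{proof}
The determinant of $AMB$ is a nonzero polynomial in $(A,B)$, which gives the first claim.

Let $Y$ be a fixed matrix with $\kappa$ orthonormal columns, and put $E=M(I-YY^*)$ and $Z=Y^*B$. We claim that, with probability at least $3/4$,
\begin{equation}\label{eq:oneside}
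\|M(I-BZ^{-1}Y^*)\|_F\leq9\kappa\|E\|_F .
\end{equation}
The matrix on the left equals $E-EBZ^{-1}Y^*$. Since $EY=0$, the matrix $EB$ is independent of $Z$, and the conditional mean of the squared norm given $Z$ is $\|E\|_F^2(1+\|Z^{-1}\|_F^2)$. The squared norm of each row of $Z^{-1}$ is the reciprocal of a standard exponential variable. So $\|Z^{-1}\|_F^2\leq8\kappa^2$ with probability at least $7/8$, and Markov's inequality gives \eqref{eq:oneside}.

Apply \eqref{eq:oneside} first to $M^*$ and $A^*$, with $Y$ formed by the top $\kappa$ left singular vectors of $M$. With probability at least $3/4$, there is a matrix $S$ such that $\|M-SAM\|_F\leq9\kappa\,\tau_\kappa(M)$.

Then fix $A$, and let the columns of $Y$ be an orthonormal basis of the range of $(AM)^*$. We have $\|E\|_F\leq\|M-SAM\|_F$ and $B(AMB)^{-1}AM=BZ^{-1}Y^*$. A second application of \eqref{eq:oneside} ends the proof.
\end{proof}

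\begin{lemma}\label{gram}
Let $f,g$ be sequences of forms of fixed degrees $a+1$ and $b+1$, with $n\to\infty$, $\nS f=\nS g=1$ and $\eta(f),\eta(g)\to0$. Put $\rho=|\langle f,g\rangle|/(\|f\|\,\|g\|)$ if $a=b$, and $\rho=0$ otherwise. Then, for $x$ uniform on the unit sphere,
$$
\frac{\E|\langle Df(x),Dg(x)\rangle|^2}{n^2(a+1)(b+1)}=\rho^2+o(1).
$$
\end{lemma}

\begin{proof}
Let $T$ and $U$ be the tensors of $f/\|f\|$ and $g/\|g\|$. Let $T_l$ and $U_l$ be the forms, of degrees $a$ and $b$, obtained by setting one index equal to $l$. Then
$$
\langle Df(x),Dg(x)\rangle=(a+1)(b+1)\|f\|\,\|g\|\,\phi(x),\qquad\phi=\sum_lT_l\overline{U_l},
$$
and
$$
\E|\phi|^2=\binom{n+a+b}{a+b}^{-1}\sum_{l,l'}\langle T_lU_{l'},T_{l'}U_l\rangle .
$$
Each Bombieri-Weyl product is an average over the $(a+b)!$ matchings of the indices on its two sides. Exactly $a!\,b!\binom ac\binom bc$ of these join $c$ indices of $T_l$ to indices of $U_l$. After summing over $l$ and $l'$, such a matching contributes $\|S_c\|^2$, where $S_c$ is the contraction of $T$ with $\overline U$ along $c+1$ indices. Hence
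$$
\E|\phi|^2=\frac{n!\,a!\,b!}{(n+a+b)!}\sum_{c=0}^{\min(a,b)}\binom ac\binom bc\|S_c\|^2 .
$$
If $c<a$, view $T$ as a matrix with $c+1$ indices on one side and $a-c$ on the other. By symmetry of $T$, its operator norm is at most $\eta(f)$, so $\|S_c\|\leq\eta(f)$. Likewise $\|S_c\|\leq\eta(g)$ if $c<b$. In the only remaining case, $c=a=b$, we have $\|S_c\|=\rho$. The result follows from $\|f\|^2\sim n^{a+1}/(a+1)!$ and $\|g\|^2\sim n^{b+1}/(b+1)!$.
\end{proof}

\end{document}
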